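# Countable Index Sets for Minima of Sublinear Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Every Lipschitz positively homogeneous function is a pointwise minimum of sublinear functions. We ask whether an arbitrarily small uniform perturbation allows the index set to be countable. On a separable Banach space this is possible for all such functions, with control of the Lipschitz constants, exactly when the space has a bump depending locally on finitely many coordinates. The main step shows that on a separable Banach space any such bump, even a discontinuous one, yields one which is Lipschitz and $C^\infty$. On all other separable Banach spaces the countably indexed functions are nowhere dense. If the space has an infinite dimensional superreflexive subspace, every function in a dense open set requires continuum many indices.

**Key words:** MSL functions; Index set; Lipschitz bump; Local dependence on finitely many coordinates

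## 1. Introduction and countable representations

Castellani proved in [2] that every proper positively homogeneous function vanishing at the origin is a pointwise minimum of sublinear functions (MSL function), in the sense of Glover et al. [8]. His optimality condition involves a multiplier for each choice of indices, and his Example 1 shows that continuum many indices may be needed. Our purpose is to decide whether this phenomenon survives small perturbations. Theorem 2 characterizes the separable Banach spaces on which the index set can always be made countable. Theorem 4 treats the remaining ones.

We fix some notation. $\mathbb X$ is a real separable Banach space, $\mathbb S$ is its unit sphere and $\mathfrak c$ is the cardinality of the continuum. Subspaces are closed. We write $\mathcal H$ for the space of Lipschitz positively homogeneous functions on $\mathbb X$, with the norm $\sup_{\mathbb S}|p|$. If $p\in\mathcal H$ is $k$-Lipschitz and $z\in\mathbb S$, then

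$$p^z(x):=\inf\{k\|x-tz\|+tp(z):t\ge 0\}$$

is a $k$-Lipschitz sublinear majorant of $p$, and $p=\min_{z\in\mathbb S}p^z$ [2, Theorem 2].

DEFINITION 1. *The index $\tau(p)$ of an MSL function $p$ is the least cardinality of a family $\{p_t:t\in T\}$ of lower semicontinuous proper sublinear functions such that $p(x)=\min_{t\in T}p_t(x)$ for all $x\in\mathbb X$.*

DEFINITION 2. *A bump is a nonzero real function with bounded support; no continuity is assumed. A function depends locally on finitely many coordinates (is LFC) if, near each point, its value is determined by the values of finitely many elements of $\mathbb X^*$.*

Attainment of the minimum is the whole difficulty. Every $p\in\mathcal H$ is the *infimum* of countably many $p^z$, and in finite dimension finitely many of them approximate it. The concave case is classical. By the Hahn–Banach theorem, $\tau(-\|\cdot\|)$ is the least size of a James boundary. The spaces having an equivalent norm with a countable boundary are the separable isomorphically polyhedral ones (Fonf [6]), and they are also the separable spaces with an equivalent $C^\infty$ LFC norm (Hájek [9]).

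Less is known for bumps. An infinite dimensional space with an LFC bump contains $c_0$ [5, 14]. Hájek and Johanis [10] proved that a space with a Schauder basis and a continuous LFC bump has a $C^\infty$ LFC bump. We need a *Lipschitz* one, and we shall obtain it without a basis and without continuity. Throughout we use Fonf's device of giving a small advantage to the earlier terms of a sequence.

We start with a renorming.

LEMMA 1. *There exist an equivalent norm on $\mathbb X$, a constant $K\ge1$, increasing finite dimensional subspaces $F_n$ with dense union, and finite codimensional subspaces $G_n$ $(n\ge1)$ such that*

$$\|v+h\|\ge\|v\|,\quad\textit{whenever } h\in G_n \textit{ and } \|h\|\ge K\operatorname{dist}(v,F_n).$$

*Proof.* Let $|\cdot|$ be the original norm and $d$ the associated distance. Take finite dimensional subspaces $\{0\}=F_0\subseteq F_1\subseteq\cdots$ with dense union, and put $\lambda_n:=1+1/n$. Choose decreasing finite codimensional $G_n$ such that $\lambda_{n+1}|e|\le\lambda_n|e+h|$ for $e\in F_n$, $h\in G_n$. Then $d(h,F_n)\ge|h|/3$ on $G_n$. For $0\le a<b$ consider the seminorm

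$$N_{a,b}(v):=\lambda_b\,d(v,F_a+G_b)\le 2|v|.$$

For $e\in F_b$ and $b'>b$ we have

$$N_{a,b}(e)\ge\lambda_{b+1}d(e,F_a)\ge N_{a,b'}(e).\tag{1}$$

By density, $\liminf_bN_{a,b}(v)\ge d(v,F_a)$ for every $v$. Hence

$$\|v\|:=\sup\Big\{\sum_{j\ge0}2^{-j}N_{a_j,a_{j+1}}(v):0=a_0<a_1<\cdots\Big\}$$

is a norm with $|v|\le\|v\|\le4|v|$.

Let $s:=d(v,F_n)$ and $h\in G_n$. Fix a sequence $(a_i)$, let $j$ satisfy $a_j<n\le a_{j+1}$, and put

$$A:=\sum_{i<j}2^{-i}N_{a_i,a_{i+1}}(v)+2^{-j}N_{a_j,n}(v).$$

By (1), $N_{a_j,a_{j+1}}(v)\le N_{a_j,n}(v)+4s$, while $N_{a_i,a_{i+1}}(v)\le2s$ for $i>j$. So the sum associated with $(a_i)$ and $v$ is at most $A+6s2^{-j}$.

The number $A$ does not change if $v$ is replaced by $v+h$. Using sequences that begin with $a_0,\dots,a_j,n,b$ and letting $b\to\infty$, we get

$$\|v+h\|\ge A+2^{-j-1}(|h|/3-s).$$

Thus $\|v+h\|\ge\|v\|$ whenever $|h|\ge39s$, and $K=156$ works. □

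The next result is the main step. It provides a Lipschitz function whose finite dimensional approximations reach a prescribed accuracy at every point.

THEOREM 1. *Suppose that $\mathbb X$ has an LFC bump, and give it the norm of Lemma 1. There exist a 1-Lipschitz function $\varphi$, with $\varphi-\|\cdot\|$ bounded, and decreasing finite codimensional subspaces $Y_n$ with the following property. If*

$$\varphi_n(x):=\inf_{h\in Y_n}\varphi(x+h),$$

*then for each $x\in\mathbb X$ there is $n\ge1$ such that $\varphi(x)\le\varphi_n(x)+2^{1-n}$.*

*Proof.* Let $Z$ be the closure of the set where the bump is nonzero. After a translation, $0\in Z$.

*Choice of subspaces.* We choose increasing finite dimensional $E_m$ with dense union and decreasing finite codimensional $Y_m$, $m\ge0$, with the following properties. Here $B_m$ is the closed unit ball of $Y_m$.

(a) $\|v+h\|\ge\|v\|$ if $h\in Y_m$ and $\|h\|\ge K\operatorname{dist}(v,E_m)$.

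(b) For each $y\in Z$ there are $r\in\,]0,1]$ and $m$ such that $z+rB_m\subseteq Z$ for all $z\in Z$ with $\|z-y\|\le r$.

(c) Each $x$ can be written as $e+t$ with $e\in E_{m+1}$, $t\in Y_m$ and $\|t\|\le3\operatorname{dist}(x,E_m)$.

(d) If $2\le a\le m$, $e\in E_{m+1}$, $\|e\|\le m$ and $\rho,\gamma,\sigma\in[0,1]$, then

$$\begin{aligned}&\operatorname{dist}\big(e,(\rho B_a\cap E_{m+2})+(\gamma B_{a-2}\cap E_{m+2})+\sigma B_m\big)\\&\qquad<\operatorname{dist}\big(e,\rho B_a+\gamma B_{a-2}+\sigma B_m+Y_{m+2}\big)+2^{-m-3}.\end{aligned}$$

We proceed by induction, taking each $E_m$ equal to some $F_n$ and $Y_m\subseteq G_n$. This gives (a). The LFC property gives the inclusion in (b) for some finite codimensional subspace depending on $y$. By the Lindelöf property countably many such subspaces suffice, and we put $Y_m$ inside the first $m$ of them. For (c) it is enough that the ball of radius 2 of $E_{m+1}$ covers the unit ball of $\mathbb X/Y_m$.

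In (d), both distances are 1-Lipschitz in each of $e,\rho,\gamma,\sigma$, whatever $E_{m+2}$ and $Y_{m+2}$ may be. So it suffices to obtain half the stated error on a finite net of parameters. Fix a point of the net and let $D:=\rho B_a+\gamma B_{a-2}+\sigma B_m$. The set $\bigcup_nF_n$ meets each finite codimensional subspace densely, so the first distance tends to $\operatorname{dist}(e,D)$ as $E_{m+2}$ grows. Since $D$ is convex, the second distance equals $\operatorname{dist}(e,D)$ once $Y_{m+2}$ lies in the kernel of a suitable separating functional.

*Definition of $\varphi$.* A *chain* consists of integers $2=l_0<l_1<\dots<l_J$, with $J\ge0$ and $l_j\ge l_{j-1}+2$, and of pairs of vectors $(u_j,g_j)$, $1\le j\le J+1$. We put $l_j:=\infty$ for $j>J$, $E_\infty:=\mathbb X$, $y_0:=0$ and $y_j:=u_1+\dots+u_j$. For each $j\le J+1$ we require that, for some $\rho_j\in[0,1]$,

$$u_j,g_j\in E_{l_j},\qquad u_j\in\rho_jB_{l_{j-1}},\qquad y_{j-1}+\rho_jB_{l_{j-1}}\subseteq Z,\qquad g_j\in2^{-j}B_{l_{j-1}-2}.$$

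Thus the $u_j$ are steps of a walk inside $Z$, and the $g_j$ are small corrections. The *sum* and the *bonus* of the chain are

$$w:=\sum_{j=1}^{J+1}(u_j+g_j),\qquad\beta:=\sum_{j=1}^J2^{-l_j}.$$

Define $\varphi(x)$ as the infimum of $\|x-w\|-\beta$ over all chains. Chains exist, their sums lie within distance 1 of $Z$, and $0\le\beta\le1$. Hence $\varphi$ is 1-Lipschitz and $\varphi-\|\cdot\|$ is bounded.

Fix $x$. For each $n\ge1$ choose $h_n\in Y_n$ and a chain, whose data carry the superscript $n$, such that

$$\alpha_n:=\|x+h_n-w^n\|-\beta^n\le\varphi_n(x)+2^{-n}.$$

It suffices to find $n$ with

$$\varphi(x)\le\alpha_n+2^{-n}.\tag{2}$$

We restrict $n$ to an infinite set along which each $l_j^n$ either tends to infinity or is eventually equal to a finite number $l_j$.

*Case 1: there is a least $i$ with $l_i^n\to\infty$.* Put $a:=l_{i-1}$, $\sigma:=2^{-i-2}$ and $m:=\min\{l_i^n,n\}-4$. The vectors $\sum_{j<i}(u_j^n+g_j^n)$ are bounded and eventually lie in $E_a$. For large $n$ we therefore have $m\ge a$ and, by (c),

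$$x-\sum_{j<i}(u_j^n+g_j^n)=e+t,\qquad e\in E_{m+1},\quad\|e\|\le m,\quad t\in\sigma B_m.$$

The vector $h_n$ and all $u_j^n,g_j^n$ with $j>i$ belong to $Y_{m+2}$. Hence

$$\operatorname{dist}(e,\rho_i^nB_a+2^{-i}B_{a-2}+\sigma B_m+Y_{m+2})\le\|x+h_n-w^n\|.$$

By (d) there are $u\in\rho_i^nB_a\cap E_{m+2}$, $g\in2^{-i}B_{a-2}\cap E_{m+2}$ and $t'\in\sigma B_m$ with

$$\|e-u-g-t'\|\le\|x+h_n-w^n\|+2^{-m-3}.$$

Keep the first $i-1$ pairs and levels of the chain, continue with $(u,g)$ at level $m+2$, and finish with $(0,t+t')$. This is a chain, and its sum $w$ satisfies $x-w=e-u-g-t'$. Its bonus gains the term $2^{-m-2}$ and loses at most $2^{1-l_i^n}\le2^{-m-3}$. So $\varphi(x)\le\alpha_n$.

*Case 2: every $l_j^n$ is eventually equal to $l_j<\infty$.* By a further diagonal extraction, $y_j^n\to y_j\in Z$ for each $j$. For $i\ge1$ put

$$s_i:=\operatorname{dist}(x,E_{l_i})+2^{-i},\qquad d_i^n:=h_n-\sum_{j>i}u_j^n.$$

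Then $s_i\to0$, and $d_i^n\in Y_{l_i^n}$ whenever $l_i^n\le n$. Suppose that $l_i^n=l_i\le n$. The vector $v:=x-y_i^n-\sum_jg_j^n$ satisfies

$$\operatorname{dist}(v,E_{l_i})\le s_i,\qquad v+d_i^n=x+h_n-w^n.$$

Replacing all $u_j^n$ with $j>i$ by zero gives a chain with the same bonus and with sum $x-v$. If $\|d_i^n\|\ge Ks_i$, then (a) yields $\varphi(x)\le\alpha_n$.

We may therefore assume that $\|d_i^n\|<Ks_i$ for all such $i$ and $n$. If also $j\ge i$ and $l_j^n\le n$, then $d_i^n=d_j^n-(y_j^n-y_i^n)$, with $d_j^n\in Y_{l_j^n}$ and $y_j^n-y_i^n\in E_{l_j^n}$. By (a),

$$\|y_j^n-y_i^n\|\le Ks_i,\qquad\|d_j^n\|\le2Ks_i.\tag{3}$$

Letting $n\to\infty$, we see that $(y_j)$ converges to some $y\in Z$, and that $\|y-y_i\|\le Ks_i$.

Take $r$ and $m$ from (b) for this $y$. Fix $i$ with $l_i\ge m$ and $3Ks_i\le r$. Then fix $n$ with $l_i^n=l_i\le n$ and $\|y_i^n-y_i\|\le Ks_i$. Let $j\ge i$ be the largest index with $l_j^n\le n$. By (3), $\|y_j^n-y\|\le r$, and so $y_j^n+rB_{l_j^n}\subseteq Z$. The vector

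$$u:=-d_j^n+\sum_{j'>j+1}g_{j'}^n$$

belongs to $Y_{l_j^n}$ and has norm at most $2Ks_i+s_i\le r$.

Keep the first $j$ pairs and levels, and finish with $(u,g_{j+1}^n)$. This chain has sum $w^n-h_n$. Its bonus is at least $\beta^n-2^{-n}$, because $l_{j+1}^n>n$. This proves (2). □

We can now answer the question.

THEOREM 2. *For a separable Banach space $\mathbb X$ the following statements are equivalent:*

*(i) there is a constant $C$ such that, for every $k$-Lipschitz $p\in\mathcal H$ and every $\varepsilon>0$, some pointwise minimum $q$ of countably many $Ck$-Lipschitz sublinear functions satisfies*

$$p\le q\le p+\varepsilon\|\cdot\|;$$

*(ii) some lower semicontinuous MSL function $q\le-\|\cdot\|$ has $\tau(q)\le\aleph_0$;*

*(iii) the complement of some nonempty bounded open set is a countable union of convex sets;*

*(iv) $\mathbb X$ has an LFC bump;*

*(v) $\mathbb X$ has a Lipschitz $C^\infty$ LFC bump.*

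*Proof.* For (i) ⇒ (ii), take $p=-2\|\cdot\|$ and $\varepsilon=1$. For (ii) ⇒ (iii), write $q=\min_np_n$. The set $\{q>-1\}$ is open, bounded and contains the origin, and its complement is $\bigcup_n\{p_n\le-1\}$. The implication (v) ⇒ (iv) is trivial.

(iii) ⇒ (iv). Let $U$ be the open set and $\mathbb X\setminus U=\bigcup_{n\ge1}C_n$, with $C_n$ convex and nonempty. Write $U=\bigcup_{j\ge1}O_j$, where the $O_j$ are open balls at positive distance from $\mathbb X\setminus U$. For $j\le n$ choose an open halfspace containing $C_n$ and missing $O_j$. Let $P_n$ be the intersection of these $n$ halfspaces.

The set $Z:=\mathbb X\setminus\bigcup_nP_n$ is closed, and $O_1\subseteq Z\subseteq U$. Only the $P_n$ with $n<j$ can meet $O_j$. Hence the characteristic function of $Z$ is an LFC bump.

Statements (i) and (v) are unaffected by renorming. For the two remaining implications we use the norm and the functions of Theorem 1, with $\varepsilon_n:=2^{1-n}$. Each $\varphi_n$ is a 1-Lipschitz minorant of $\varphi$ which factors through $\mathbb X/Y_n$.

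(iv) ⇒ (v). We use a smoothing in the manner of Kuiper (see [1]). Convolution in $\mathbb X/Y_n$ gives 1-Lipschitz $C^\infty$ functions $f_n$, factoring through this quotient, with

$$\varphi_n+3\varepsilon_n\le f_n\le\varphi_n+4\varepsilon_n.$$

Let $\theta\in C^\infty(\mathbb R)$ vanish on $]-\infty,0]$, with $\theta'>0$ on $]0,\infty[$ and $\theta(1)=1$. Consider

$$\Theta(x,t):=\sum_{n\ge1}\theta\Big(\frac{f_n(x)-t}{\varepsilon_n}\Big).$$

On the open set $\{t>\varphi(x)\}$ the sum is locally finite, and $\partial_t\Theta<0$ wherever $\Theta>0$. For fixed $x$ it vanishes for large $t$. It is at least 1 at $t=\varphi(x)+\varepsilon_n$, where $n$ is given by Theorem 1.

So the equation $\Theta(x,t)=1$ has a unique solution $t=\Phi(x)$, and $\varphi<\Phi\le\varphi+4$. The function $\Phi$ is LFC, and it is $C^\infty$ by the implicit function theorem. It is 1-Lipschitz because $\Theta(x',t+\|x-x'\|)\le\Theta(x,t)$. Composing $\Phi$ with a compactly supported $C^\infty$ function which is nonzero at $\Phi(0)$ gives (v).

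(iv) ⇒ (i). Let $A_n\subseteq\mathbb X$ be a set of representatives of a locally finite $\varepsilon_n/3$-net of $\mathbb X/Y_n$. Put

$$\psi_n(x):=\max_{a\in A_n}\{\varphi_n(a)-2\operatorname{dist}(x-a,Y_n)\},\qquad\Psi:=\max_n(\psi_n+3\varepsilon_n).$$

The first maximum is attained by local finiteness, and $\varphi_n-\varepsilon_n\le\psi_n\le\varphi_n$. The second is attained because at each $x$ some term exceeds $\varphi(x)$, while the upper limit of the terms is at most $\varphi(x)$. Choose $c$ with $|\Psi-\|\cdot\||\le c$, and set

$$\omega:=\max\{0,\min\{1,c+2-\Psi\}\},\qquad R:=2c+2.$$

Then $\omega$ is 2-Lipschitz and is a pointwise minimum of countably many convex functions. It equals 1 on the unit ball and vanishes where $\|x\|\ge R$.

Put $\hat\omega(v,t):=t\,\omega(v/t)$ for $t>0$ and $\hat\omega(v,t):=0$ for $t\le0$. This function is 2-Lipschitz in $v$ and $(1+2R)$-Lipschitz in $t$. It is a minimum of countably many positively homogeneous convex functions with values in $\mathbb R\cup\{+\infty\}$: the perspectives of the pieces of $\omega$, and the indicator function of $\{t\le0\}$.

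Let $p$ be $k$-Lipschitz with $k>0$, and let $0<\delta\le1$. Take $(z_n)$ dense in $\mathbb S$ and norm one functionals $z_n^*$ with $\langle z_n^*,z_n\rangle=1$. Define

$$v_n(x):=\hat\omega\big(x-\langle z_n^*,x\rangle z_n,\ \delta\langle z_n^*,x\rangle\big),\qquad q_n:=p^{z_n}+5Rk\max_{j<n}v_j,$$

where an empty maximum is zero. Each $q_n$ is a positively homogeneous $Ck$-Lipschitz majorant of $p$, with $C:=1+5R(5+2R)$.

Fix $x\in\mathbb S$. If $\|x-z_j\|\le\delta/4$, then $v_j(x)\ge\delta/2$. Hence

$$q_n(x)\ge p(x)+\tfrac52Rk\delta,\quad\text{for all large }n.$$

If $n$ is the first index with $v_n(x)>0$, then $\langle z_n^*,x\rangle>0$ and $\|x-\langle z_n^*,x\rangle z_n\|\le R\delta$. Therefore

$$q_n(x)=p^{z_n}(x)\le p(x)+2Rk\delta.$$

So $q:=\min_nq_n$ is attained everywhere, is $Ck$-Lipschitz, and satisfies $p\le q\le p+2Rk\delta\|\cdot\|$.

Sums and finite maxima distribute over minima. Thus $q$ is a minimum of countably many proper positively homogeneous convex functions. As in [2, Theorem 2], replace each of them by its infimal convolution with $Ck\|\cdot\|$. The new function is sublinear and $Ck$-Lipschitz, and it lies between $q$ and the old one. Taking $\delta$ small proves (i). □

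REMARK 1. On a separable space with a Lipschitz $C^\infty$ bump, every real Lipschitz function is a uniform limit of Lipschitz $C^\infty$ functions [11]. By Theorem 2, an arbitrary LFC bump is enough for this conclusion.

## 2. Application to stable lower bounds for the index

When the conditions of Theorem 2 fail, uncountably many convex sets are needed in (iii). This does not by itself mean $\mathfrak c$ many. Consistently, there are closed sets which need uncountably many convex pieces but fewer than $\mathfrak c$ [7]. We exclude this possibility for a large class of spaces by constructing a clique, the obstruction studied in [12].

THEOREM 3. *Suppose that $\mathbb X$ has an infinite dimensional superreflexive subspace, and let $U$ be a nonempty bounded open set. There are $\mathfrak c$ points outside $U$ such that the midpoint of any two distinct ones belongs to $U$.*

*Proof.* After a translation, $0\in U$. Passing to the subspace and using Enflo's theorem [4], we may assume that $\mathbb X$ is uniformly convex. Passing to a further subspace, we may assume that it has a basis whose projections satisfy $\|P_m\|\le1+1/m$ (Mazur's construction, see [13]). The space is reflexive, so the basis is boundedly complete. Let $D$ be the set of finite rational combinations of the basis.

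Call a *grid* any block sequence $\Lambda=(z_i)$ in $D\setminus\{0\}$ with $\|z_i\|\to0$. Let $\Lambda(n,R)$ be the closed set of convergent sums $\sum_{i\ge n}m_iz_i$ with integer coefficients and norm at most $R$. For $s\in U\cap D$ put

$$\rho(s,\Lambda):=\sup\{R:s+\Lambda(n,R)\subseteq U\text{ for some }n\}.$$

Then $0<\operatorname{dist}(s,\mathbb X\setminus U)\le\rho(s,\Lambda)\le\operatorname{diam}U$.

Say that $\Lambda'$ *refines* $\Lambda$ if all but finitely many of its terms are integer combinations of terms of $\Lambda$. In that case $\rho(s,\Lambda')\ge\rho(s,\Lambda)$. Every sequence of successive refinements has a common refinement, obtained by diagonalization.

We now use a standard stabilization. Enumerate the pairs $(s,R)\in(U\cap D)\times\mathbb Q$, and at each step refine the grid so that $\rho(s,\cdot)>R$, if this is possible. A common refinement $\Lambda=(z_i)$ has the property that no further refinement increases any of the numbers $\rho(s):=\rho(s,\Lambda)$. By an *even sum* we mean a finite combination of the $z_i$ with even integer coefficients.

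*Claim.* Given $s\in U\cap D$, $\eta>0$ and $n$, there is an even sum $h\in\Lambda(n,\rho(s))$ with $s+h\in U$ and $\rho(s+h)<\eta$.

Suppose not, and write $\rho:=\rho(s)$. By uniform convexity there is $\varepsilon\in\,]0,\rho/3[$ such that

$$\|u\|,\|v\|\le\rho+\varepsilon,\quad\tfrac12\|u+v\|\ge\rho-3\varepsilon\quad\Longrightarrow\quad\|u-v\|\le\eta/2.\tag{4}$$

Increase $n$ so that $s+\Lambda(n,\rho-\varepsilon)\subseteq U$ and $\|P_m\|\le(\rho-2\varepsilon)/(\rho-3\varepsilon)$ for $m\ge n$. Every even sum $h\in\Lambda(n,\rho-\varepsilon)$ then has $\rho(s+h)\ge\eta$. Only finitely many of these sums involve a given finite set of the $z_i$. Hence we can choose $n\le i_1<i_2<\cdots$ such that

$$s+h+\Lambda(i_{r+1},\eta/2)\subseteq U\tag{5}$$

for every even sum $h$ of $z_{i_1},\dots,z_{i_r}$ with $\|h\|\le\rho-\varepsilon$.

Put $\varepsilon':=\varepsilon/(4\rho+4\varepsilon)$. For any $\xi>0$, all sufficiently late $z_{i_r}$ have an even multiple with norm in $[\xi,2\xi]$. The partial sums of these multiples are unbounded, by bounded completeness, and we stop at the first one with norm at least $2\xi/\varepsilon'$. Repeating this with $\xi\to0$ gives a refinement $\Lambda'=(z_j')$ in which each summand of $z_j'$ has norm at most $\varepsilon'\|z_j'\|$.

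Let $h\in\Lambda'(1,\rho+\varepsilon)$. Its components along the $z_j'$ have norm at most $4(\rho+\varepsilon)$. So its components along the $z_{i_r}$ have norm at most $\varepsilon$. If $\|h\|\le\rho-\varepsilon$, then $s+h\in U$. Otherwise some partial sum $h_1$ of its expansion in the $z_{i_r}$ satisfies

$$\rho-2\varepsilon\le\|h_1\|\le\rho-\varepsilon.$$

Since $h_1=P_m\big(\tfrac12(h_1+h)\big)$ for some $m\ge n$, (4) gives $\|h-h_1\|\le\eta/2$. By (5), again $s+h\in U$. Thus $\rho(s,\Lambda')\ge\rho+\varepsilon$. This contradiction proves the claim.

Successive blocks $a,b$ satisfy $\|a-b\|\ge\frac13\max\{\|a\|,\|b\|\}$. Uniform convexity therefore gives $\theta\in\,]0,1[$ such that $\frac12\|a+b\|\le\theta\max\{\|a\|,\|b\|\}$ for all such pairs. Put $\gamma:=(1-\theta)/3$.

We define $s_\sigma\in U\cap D$ for finite binary sequences $\sigma$, starting with $s_\emptyset:=0$. Given $s_\sigma$, choose $n_\sigma$, at least as large as the integers chosen for its predecessors, with

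$$s_\sigma+\Lambda\big(n_\sigma,(\theta+2\gamma)\rho(s_\sigma)\big)\subseteq U.\tag{6}$$

Two applications of the claim give successive even sums $a,b\in\Lambda(n_\sigma,\rho(s_\sigma))$ such that $s_{\sigma0}:=s_\sigma+a$ and $s_{\sigma1}:=s_\sigma+b$ lie in $U$ and

$$\rho(s_{\sigma0}),\ \rho(s_{\sigma1})<\gamma\rho(s_\sigma).$$

Along each $\alpha\in\{0,1\}^{\mathbb N}$ these points converge to some $x_\alpha$, and $\|x_\alpha-s_\sigma\|\le2\rho(s_\sigma)$ for each initial segment $\sigma$ of $\alpha$. Their distances from $\mathbb X\setminus U$ tend to zero, so $x_\alpha\notin U$.

Let $\alpha$ and $\alpha'$ split at $\sigma$. The vector $\frac12(x_\alpha+x_{\alpha'})-s_\sigma$ is a limit of integer combinations of the $z_i$ with $i\ge n_\sigma$, and its norm is at most $(\theta+2\gamma)\rho(s_\sigma)$. By (6) the midpoint belongs to $U$. In particular $x_\alpha\ne x_{\alpha'}$. □

We return to MSL functions.

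THEOREM 4. *Let $\mathbb X$ be a separable Banach space.*

*(i) The set $\{p\in\mathcal H:\tau(p)\le\aleph_0\}$ is dense in $\mathcal H$ if $\mathbb X$ has an LFC bump, and nowhere dense otherwise.*

*(ii) If $\mathbb X$ has an infinite dimensional superreflexive subspace, then $\{p\in\mathcal H:\tau(p)=\mathfrak c\}$ contains a dense open subset of $\mathcal H$. It also contains every $p\in\mathcal H$ with $\sup_{\mathbb S}p<0$.*

*Proof.* The density assertion in (i) follows from Theorem 2. We always have $\tau(p)\le\mathfrak c$ by [2]. For the last assertion of (ii), apply Theorem 3 to $U=\{p>-1\}$: each set $\{p_t\le-1\}$ contains at most one of its $\mathfrak c$ points.

For the other assertions, let $p\in\mathcal H$ be $k$-Lipschitz and let $\varepsilon>0$. Fix $z\in\mathbb S$ and a norm one functional $z^*$ with $\langle z^*,z\rangle=1$. Put $M:=\max\{8k,2\varepsilon\}$, $\delta:=\varepsilon/M$ and

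$$\bar p(x):=p(x)+\max\big\{0,\ \varepsilon\langle z^*,x\rangle-M\|x-\langle z^*,x\rangle z\|\big\}.$$

Then $\bar p\in\mathcal H$ is within $\varepsilon$ of $p$. Let $q=\min_{t\in T}q_t$ be any element of $\mathcal H$ within $\varepsilon/16$ of $\bar p$.

Consider the hyperplane $H:=\{\langle z^*,\cdot\rangle=1\}$ and the level $c:=p(z)+\varepsilon/2$. We have $q(z)>c$. If $x\in H$ and $\delta\le\|x-z\|\le2\delta$, then $\|x\|\le2$ and

$$q(x)\le p(z)+2k\delta+\varepsilon/8<c.$$

So the nonempty relatively open set

$$U_0:=\{x\in H:\|x-z\|<2\delta,\ q(x)>c\}$$

lies in the open ball of center $z$ and radius $\delta$. Its complement in $H$ is the union of the convex sets $H\cap\{q_t\le c\}$ and of countably many balls of $H$ of radius $\delta$.

Consequently $U:=U_0+\{tz:|t|<1\}$ is a nonempty bounded open subset of $\mathbb X$ whose complement is a union of at most $|T|+\aleph_0$ convex sets. If $\mathbb X$ has no LFC bump, Theorem 2 shows that $T$ is uncountable. Under the assumption of (ii), Theorem 3 gives $|T|\ge\mathfrak c$. These bounds hold on a whole neighborhood of $\bar p$, which is arbitrarily close to $p$. □

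EXAMPLE 1. On $c_0$, and on $C(\Omega)$ with $\Omega$ a countable compact metric space, $-\|\cdot\|$ is the minimum of countably many signed evaluations. So all the statements of Theorem 2 hold there. Theorem 4(ii) applies to $\ell_r$ for $1<r<\infty$, to $L_r[0,1]$ for $1\le r<\infty$, and to $C(\Omega)$ with $\Omega$ an uncountable compact metric space. In particular, on $\ell_2$ every Lipschitz positively homogeneous function at distance less than 1 from $-\|\cdot\|$ has index $\mathfrak c$.

## 3. Conclusion

We have shown that, on a separable Banach space, the Lipschitz MSL functions with a countable index set are either dense or nowhere dense. The first alternative is equivalent to the existence of an LFC bump, and also to the existence of a Lipschitz $C^\infty$ LFC bump. In the presence of an infinite dimensional superreflexive subspace, the index set $\mathbb S$ used in [2] has the least possible cardinality for a dense open set of functions.

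Related phenomena are known for convex sets. Corson [3] proved that an infinite dimensional reflexive space has no locally finite cover by bounded convex sets. The results of Fonf and Hájek [6, 9] concern condition (iii) of Theorem 2 for convex open sets. Here neither local finiteness of the cover nor convexity of the open set is assumed, and no LFC norm is used or produced.

Three questions are not settled by our arguments. We do not know whether $C=1$ is possible in Theorem 2(i). For $\ell_1$ we obtain an uncountable index on a dense open set, but not the value $\mathfrak c$. Finally, Theorem 1 uses the LFC property in an essential way, so it does not provide Lipschitz versions of general $C^k$ bumps.
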